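\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}_H}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The sharp burn-in for avoiding unsafe sets\\ when training with anisotropic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy training run can place far more probability in a failure region $\A$ than its equilibrium $\pi$ does. We determine how long this can last. Put $a=\log(1/\pi(\A))$ and $R=\log(1+\chi_0^2)$, where $\chi_0^2$ is the chi-squared divergence of the start. For an $m$-strongly convex loss and constant isotropic noise, Oberman proved that the in-set probability is at most $2\pi(\A)$ after time $(R+a)/(2m)$. We allow a state-dependent noise covariance with ellipticity ratio $\kappa$, and a nonconvex loss satisfying a Polyak--\L ojasiewicz inequality at infinity. We prove that the burn-in is at most
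\[
\frac{\log(2+R)+\Lambda\log(2+a)}{2m}+T_0\qquad\text{for every }\Lambda>(2\sqrt\kappa-1)^2,
\]
with $T_0$ independent of the start and of the region. For a strongly convex loss and slowly varying noise, $T_0$ is logarithmic in the dimension. A planar example with quadratic loss shows that the constant $(2\sqrt\kappa-1)^2$ is optimal. The constant depends on the drift being a gradient: it is false for general drifts with the same contraction rate. For constant noise we also find the worst-case dependence on the local relaxation rate $\lambda_{\A}$ of the region, up to an additive $6/m$ once $a$ and $R$ are large compared with $\lambda_{\A}/m$.
\end{abstract}

\section{Introduction}

Suppose that some set $\A\subseteq\mathbb R^d$ of parameters produces unsafe behavior, and that a training procedure gives it very little mass at equilibrium. A safety argument needs the same conclusion at finite times. The quantity to control is
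\[
\nu_t(\A)=\mathbb P(Q_t\in\A),
\]
where $Q_t$ is the parameter vector at time $t$. Since the equilibrium mass $\pi(\A)$ is tiny, the error must be small relative to $\pi(\A)$. We call \emph{burn-in} the time after which $\nu_t(\A)\le2\pi(\A)$.

Oberman \cite{Obe26} studied this question for $dQ_t=-\nabla J(Q_t)\,dt+\sigma\,dW_t$ with an $m$-strongly convex loss $J$. The main estimate there, Theorem 5.1, is
\begin{equation}\label{eq:source}
\Big|\frac{\nu_t(\A)}{\pi(\A)}-1\Big|\le\sqrt{\frac{\chi_0^2}{\pi(\A)}}\;e^{-mt}.
\end{equation}
Theorem 6.2 of that paper replaces $m$ by a local rate $\lambda_{\A}\ge m$. For a region of mass $e^{-\Theta(d)}$, \eqref{eq:source} gives a burn-in of order $d$. Anisotropic noise is explicitly left untreated.

\subsection*{The diffusion model}
We study
\begin{equation}\label{eq:sde}
dQ_t=-\nabla J(Q_t)\,dt+\Sigma(Q_t)\,dW_t,\qquad \sigma^2I\preceq\Sigma\Sigma^{\top}\preceq\kappa\sigma^2I .
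\end{equation}
This is the usual diffusion approximation \cite{LTE19} of minibatch gradient descent with injected noise. The matrix $\Sigma\Sigma^\top$ is $\sigma^2I$ plus the step size times the covariance of the minibatch gradient. The equilibrium $\pi$ is in general not a Gibbs measure, and the dynamics is not reversible.

\subsection*{How long swelling lasts}
A region swells when trajectories reach it while they still remember the start. Descending from the start to the bulk of $\pi$ takes time about $\frac1{2m}\log R$. With constant isotropic noise, the most likely climb from the bulk to $\A$ is a descent run backwards, and takes time about $\frac1{2m}\log a$. With state-dependent noise the most likely climb can follow a winding channel where the noise is strong, and so be much slower. The problem is to find how much slower.

\subsection*{What this paper proves}
Write $\Lambda_\kappa:=(2\sqrt\kappa-1)^2$.
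\begin{enumerate}
\item A \textbf{dynamic mass bound} for \eqref{eq:sde} (Theorem \ref{thm:main}). For each $\Lambda>\Lambda_\kappa$, the relative error decays exponentially after time $\frac1{2m}[\log(2+R)+\Lambda\log(2+a)]+T_0$. Convexity is needed only to make $T_0$ and the final rate explicit.
\item A \textbf{matching lower bound} (Theorem \ref{thm:sharp}). The statement fails for every $\Lambda<\Lambda_\kappa$, already for $J(Q)=|Q|^2/2$ in the plane. If a rotation is added to the drift, it fails for every $\Lambda<(\sqrt\kappa+\sqrt{\kappa-1})^2$, which is a larger threshold when $\kappa>1$.
\item A \textbf{sharp local-rate bound} in the setting of \cite{Obe26} (Theorem \ref{thm:local} and Proposition \ref{prop:local}). It contains both dynamic theorems of that paper. It shows that, in the worst case, isolating a very rare region shortens the burn-in by the additive amount $\frac1m\log(\lambda_{\A}/m)+O(1/m)$.
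\end{enumerate}

\subsection{Notation}
The law of $Q_t$ is $\nu_t$, and $u_t=d\nu_t/d\pi$. We set
\[
a:=\log\frac1{\pi(\A)},\qquad R:=\log(1+\chi_0^2)=\log\|u_0\|_2^2 .
\]
Norms of functions are taken in $L^p(\pi)$, and $\mu(f)=\int f\,d\mu$. Relative entropy is $H(\cdot|\cdot)$. For $0\le\eps<1$ we abbreviate $\|f\|_{[\eps]}:=\|f\|_{1/(1-\eps)}$. By direct computation and H\"older's inequality,
\begin{equation}\label{eq:norms}
\|\mathbf 1_{\A}/\pi(\A)\|_{[\eps]}=e^{\eps a},\qquad \|v\|_{[\eps]}\le\|v\|_2^{2\eps}\quad\text{if }\|v\|_1=1,\ \eps\le\tfrac12 .
\end{equation}

\section{Related work and positioning}

\subsection*{The object controlled}
Relative errors on rare sets are governed by $L^p\to L^q$ bounds for the semigroup. For constant isotropic noise and a strongly convex loss, these are the hypercontractive estimates of Nelson, Gross and Bakry--\'Emery \cite{Nel73,Gro75,BGL14}. Their R\'enyi form is in \cite{CLL19,VW19}. They already imply a burn-in of order $\log d$ in the setting of \cite{Obe26}, and we do not claim that consequence as new. In particular the burn-in of order $d$ described as necessary in \cite{Obe26} is not necessary: the examples there measure the height of the swelling and not its duration. Recent work with constant noise covers nonconvex potentials \cite{Lu26} and underdamped dynamics \cite{LL26}.

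For state-dependent noise the closest result is Wang's Harnack inequality \cite{Wan11}. It yields $\|P_t\|_{2\to4}=1$ at some large time; see \cite{HKR25} for related hyperboundedness results. For contractive dynamics it can be combined with the transport inequality of Djellout, Guillin and Wu \cite{DGW04} and with interpolation. This gives a logarithmic burn-in with a nonoptimal coefficient, and we use that combination in our last step. The hypotheses of those two results do not change when a linear rotation is added to the drift. By Theorem \ref{thm:sharp}(ii), no argument based on those hypotheses alone can reach $\Lambda_\kappa$ when $\kappa>1$.

\subsection*{Structure of the bound}
We show that the negative logarithm of a local average of $\pi$ is an approximate subsolution of a Hamilton--Jacobi equation. It plays the part of the Freidlin--Wentzell quasi-potential \cite{FW12}, with errors polynomial in $d$. We then mix it with a multiple of the loss. Mixing with a strict subsolution is a familiar device \cite{Ish87}. The new point is the optimal rate at which the mixing weight can decay (Lemma \ref{lem:algebra}). The duality between entropy inequalities and norm inequalities \cite{CC09} turns the result into an $L^p\to L^q$ bound.

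\subsection*{Geometric input}
The local rate is that of \cite{Obe26}. Our upper bound for it smooths by hypercontractivity before using spectral information, as in the level-$k$ inequalities of Boolean analysis \cite[Ch.~9]{OD14}.

\subsection*{Scope and limitations}
Time is continuous, and $\pi(\A)$ is taken as given. The coefficient $\Lambda_\kappa$ is sharp as $a\to\infty$. When $\kappa>1$ and $a$ is polynomial in $d$, our bound on $T_0$ has the same order as the main term, so we determine only the order $\log d$ of the burn-in. For nonconvex losses $T_0$ includes the time to cross barriers, and we do not estimate it.

\section{Setup}

\subsection*{The loss and the noise}
The loss $J\in C^2(\mathbb R^d)$ has a global minimum at the origin, with $J(0)=0$. We assume the following.
\begin{itemize}
\item[(A1)] For some $m,L>0$ and $B\ge0$,
\[
\|\nabla^2J\|\le L,\qquad|\nabla J|^2\ge2m(J-B),\qquad J(x)\ge\tfrac m4|x|^2-B .
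\]
\item[(A2)] The $d\times d$ matrix $\Sigma$ satisfies the two-sided bound in \eqref{eq:sde}, and $\|\Sigma(x)-\Sigma(y)\|_{\rm HS}\le\ell|x-y|$.
\end{itemize}
Condition (A1) covers weight decay plus any loss with bounded gradient and Hessian. Explicit constants will be given under the further condition
\begin{itemize}
\item[(A3)] $\nabla^2J\succeq mI$, so that we can take $B=0$, and $\ell^2\le m$.
\end{itemize}

\subsection*{Units and constants}
In proofs we rescale so that $m=1$ and $\sigma^2=2$. This replaces $J,L,\ell^2,B$ by $2J/\sigma^2$, $L/m$, $\ell^2/m$, $2B/\sigma^2$. In these units put $n:=d+L+\ell^2+B$, which is at least $2$. In Sections 4 and 5, $C$ denotes a constant depending only on $\kappa$ and $\Lambda$, and $N$ denotes a constant bounded by $n^C$. Both may change from line to line.

\subsection*{The dynamics and its equilibrium}
Put $D=\frac12\Sigma\Sigma^\top$, so that $I\preceq D\preceq\kappa I$. The generator of the semigroup $P_t$ is $\cL=\tr(D\nabla^2)-\nabla J\cdot\nabla$. We write
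\[
\cH(q):=q\cdot Dq-\nabla J\cdot q,\qquad\cG F:=e^{-F}\cL e^F=\tr(D\nabla^2F)+\cH(\nabla F).
\]
For $\alpha\ge0$,
\begin{equation}\label{eq:GJ}
\cG(\alpha J)\le-\alpha(1-\kappa\alpha)|\nabla J|^2+\alpha\kappa dL .
\end{equation}
The diffusion is uniformly elliptic and $J$ is a Lyapunov function. It therefore has a unique invariant law $\pi$, which has a density, and $P_t(x,\cdot)\to\pi$ in total variation for every $x$ \cite[Ch.~4]{Kha12}. We have $u_t=P_t^*u_0$, with the adjoint taken in $L^2(\pi)$.

\subsection*{Two known inequalities}
Assume (A2), and let the drift $b$ be any Lipschitz field such that, for some real $K\ne0$,
\[
2(b(x)-b(y))\cdot(x-y)+\|\Sigma(x)-\Sigma(y)\|_{\rm HS}^2\le K|x-y|^2 .
\]
Put $p_0:=25\kappa$. Theorem 1.1(2) of \cite{Wan11}, with $\lambda=\sqrt2$ and $\delta=2\sqrt{2\kappa}$ in its notation, gives
\begin{equation}\label{eq:wang}
(P_tf(x))^{p_0}\le P_t(f^{p_0})(y)\,\exp\Big(\frac{K|x-y|^2}{1-e^{-Kt}}\Big),\qquad f\ge0,\ t>0 .
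\end{equation}
If $K=-2m_0<0$, then by \cite[Sec.~5]{DGW04} the invariant law satisfies
\begin{equation}\label{eq:T2}
W_2^2(\mu,\pi)\le\frac{2\kappa}{m_0}H(\mu|\pi)\qquad\text{for all }\mu .
\end{equation}
For $b=-\nabla J$ we can always take $K=2L+\ell^2$. Under (A3) we can take $m_0=1-\ell^2/2$.

\section{Static bounds: the shape of the equilibrium}

There is no formula for $\pi$. This section extracts what we need from invariance.

\begin{lemma}[exponential moments]\label{lem:moment}
If $F\in C^2$ satisfies $F\le CJ+N$ and $\cG F\le-C^{-1}|\nabla J|^2+N$, then $\pi(e^F)\le e^N$. In particular $\pi(e^{J/(2\kappa)})\le e^N$.
\end{lemma}

\begin{proof}
By (A1), $\cG F\le-1$ outside a set $\{J\le N\}$, and on that set $F$ and $\cG F$ are at most $N$. Hence $\cL e^F\le-e^F+e^N$. It\^o's formula and Fatou's lemma give $P_te^F\le e^{-t}e^F+e^N$. By invariance and Jensen's inequality,
\[
\pi(e^F\wedge k)\le\pi\big((e^{-t}e^F+e^N)\wedge k\big).
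\]
Let $t\to\infty$ and then $k\to\infty$. The last claim follows from \eqref{eq:GJ}.
\end{proof}

\begin{proposition}[effective potential]\label{prop:U}
Let $\eta\in(0,1)$, and allow the constants to depend on $\eta$. There is $U\in C^2(\mathbb R^d)$ with
\begin{gather}
\pi(\{y:|y-x|\le1\})\ge e^{-U(x)},\qquad0\le U\le(1+\eta)J+N,\label{eq:U1}\\
|\nabla U|\le2|\nabla J|+N,\qquad\max\big\{\cH(\nabla U),\ \tr(D\nabla^2U)\big\}\le\eta|\nabla J|^2+N.\label{eq:U2}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1 (definition).} Put $\xi=\eta/(50\kappa)$, $j=\lceil1/\xi\rceil$ and $\delta=\xi/(1+\ell)$. Define
\[
\varphi(z)=(1-|z|^2/\delta^2)_+^j,\qquad U(x)=-\log\int\varphi(x-y)\,\pi(dy).
\]
Since $0\le\varphi\le1$ and $\delta\le1$, the first bound in \eqref{eq:U1} holds and $U\ge0$. For $|z|<\delta$ set $\zeta=2j/(\delta^2-|z|^2)$ and $w=\zeta z$. Then
\[
\nabla\varphi=-\varphi w,\qquad\nabla^2\varphi=\varphi\,[(1-1/j)ww^\top-\zeta I].
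\]
Also $\zeta=(2j+w\cdot z)/\delta^2\le2j/\delta^2+|w|/\delta$, so $\zeta d\le\xi|w|^2+N$.

Fix $x$ with $U(x)<\infty$. Let $\langle\cdot\rangle$ denote the average over $y$ with weight proportional to $\varphi(x-y)\pi(dy)$, with $z=x-y$. Put $Y^2=\langle|w|^2\rangle$, which is finite. Differentiating and using $\langle w\rangle\langle w\rangle^\top\preceq\langle ww^\top\rangle$ gives
\begin{equation}\label{eq:derivU}
\nabla U=\langle w\rangle,\qquad\nabla^2U\preceq j^{-1}\langle ww^\top\rangle+\langle\zeta\rangle I,\qquad\tr(D\nabla^2U)\le2\kappa\xi Y^2+N .
\end{equation}

\emph{Step 2 (invariance).} The function $y\mapsto\varphi(x-y)$ is $C^2$ with compact support, so $\cL$ applied to it has $\pi$-mean zero. That is,
\[
\langle w\cdot D(y)w-\nabla J(y)\cdot w\rangle=\langle j^{-1}w\cdot D(y)w+\zeta\tr D(y)\rangle\le2\kappa\xi Y^2+N .
\]
For $|x-y|\le\delta$ we have $\|D(x)-D(y)\|\le\sqrt{2\kappa}\,\xi$ and $|\nabla J(x)-\nabla J(y)|\,|w|\le\xi|w|^2+N$. Hence
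\begin{equation}\label{eq:frozen}
\langle w\cdot D(x)w\rangle-\nabla J(x)\cdot\nabla U(x)\le\tfrac\eta{10}Y^2+N .
\end{equation}
The left side is at least $Y^2-|\nabla J|Y$. It follows that
\begin{equation}\label{eq:gradU}
|\nabla U|\le Y\le(1+\eta/2)|\nabla J|+N .
\end{equation}
By Jensen's inequality the left side of \eqref{eq:frozen} is also at least $\cH(\nabla U)$. Together with \eqref{eq:derivU} and \eqref{eq:gradU}, this proves \eqref{eq:U2} on $\{U<\infty\}$. The bound \eqref{eq:gradU} prevents $U$ from blowing up along a segment, so $U$ is finite everywhere.

\emph{Step 3 (comparison with the loss).} By Lemma \ref{lem:moment} and (A1), a ball $\{|x|\le N\}$ has mass at least $1/2$. It can be covered by $e^N$ balls of radius $\delta/2$, so $U\le N$ at the center of one of them. By \eqref{eq:gradU} and (A1), there is $N_1\le n^C$ such that
\[
|\nabla J|\ge1,\qquad|\nabla U|\le(1+\eta)|\nabla J|\qquad\text{on }\{J\ge N_1\}.
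\]
The set $\{J\le N_1\}$ lies in a ball of radius $N$. So \eqref{eq:gradU} and $|\nabla J(x)|\le L|x|$ give $U\le N$ on it. From any other point the gradient flow of $J$ reaches this set in finite time. On the way, $U$ falls by at most $1+\eta$ times the fall of $J$. This completes \eqref{eq:U1}.
\end{proof}

Integrating \eqref{eq:wang} against $\pi(dy)$ over $|y-x|\le1$ now gives
\begin{equation}\label{eq:smooth}
P_tf\le e^{(U+N)/p_0}\|f\|_{p_0}\qquad\text{for }f\ge0,\ t\ge1/C .
\end{equation}

\section{Dynamic mass control along the trajectory}

\subsection{The common machinery}

The first lemma is standard interpolation. The second is the source of the constant $\Lambda_\kappa$.

\begin{lemma}[iteration]\label{lem:iter}
Let $P$ be a Markov operator preserving $\pi$. Suppose $\|P\|_{[\gamma/A]\to[\gamma]}\le M$, where $0<\gamma<1<A$ and $M\ge1$.
\begin{itemize}
\item[(a)] For all $j\ge1$, $\|P^j\|_{[\gamma A^{-j}]\to[\gamma]}\le M^{A/(A-1)}$.
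\item[(b)] For $1<p,q<\infty$ there is $j$, depending only on $\gamma,A,p,q$, with $\|P^j\|_{p\to q}\le M^j$.
\end{itemize}
\end{lemma}

\begin{proof}
Riesz--Thorin interpolation with $\|P\|_{1\to1}=1$ gives $\|P\|_{[s\gamma/A]\to[s\gamma]}\le M^s$ for $0<s\le1$. Taking $s=A^{1-j},\dots,A^{-1},1$ proves (a). For (b), use these steps to go from $L^p$ to the exponent $1/(1-\gamma)$. From there, interpolation with $\|P\|_{\infty\to\infty}=1$ multiplies the exponent by $(1-\gamma/A)/(1-\gamma)>1$ at each step. Every step has norm at most $M$.
\end{proof}

\begin{lemma}[mixing with the loss]\label{lem:algebra}
Put $\theta:=1/(2\kappa-\sqrt\kappa+1)\le\frac12$. At any point, for every vector $q$ and every $0\le\eps\le\frac12$,
\[
\cH\big((1-\eps)q+\eps\theta\nabla J\big)\le\cH(q)_+-\eps\,\frac{1-\theta}{\Lambda_\kappa}|\nabla J|^2+\kappa\eps^2|q-\theta\nabla J|^2 .
\]
\end{lemma}

\begin{proof}
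Write $\beta=\nabla J$ and $s=\sqrt\kappa$. The left side equals
\[
\cH(q)-\eps G+\eps^2(q-\theta\beta)\cdot D(q-\theta\beta),\qquad G:=(2Dq-\beta)\cdot(q-\theta\beta).
\]
We have $1-2\theta s=\theta(2s-1)(s-1)$ and $1-\theta=\theta s(2s-1)$. Expanding $G$ gives
\[
G-(1+2\theta s)\cH(q)=\theta\big[(2s-1)(s-1)\,q\cdot Dq-2q\cdot(D-sI)\beta+|\beta|^2\big].
\]
For $1\le\lambda\le s^2$ we have $(\lambda-s)^2/\lambda\le(s-1)^2$. Therefore
\[
2q\cdot(D-sI)\beta\le2(s-1)(q\cdot Dq)^{1/2}|\beta|\le(s-1)\Big[(2s-1)\,q\cdot Dq+\frac{|\beta|^2}{2s-1}\Big].
\]
It follows that
\[
G-(1+2\theta s)\cH(q)\ge\frac{\theta s}{2s-1}|\beta|^2=\frac{1-\theta}{\Lambda_\kappa}|\beta|^2 .
\]
Finally $0\le1-\eps(1+2\theta s)\le1$, because $2\theta s\le1$.
\end{proof}

\begin{proposition}[gain of integrability near $L^1$]\label{prop:gain}
For every $\Lambda>\Lambda_\kappa$ there are $\gamma\in(0,1)$ and $T\ge1$, depending only on $\kappa$ and $\Lambda$, such that
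\[
\|P_T\|_{[\gamma e^{-2T/\Lambda}]\to[\gamma]}\le e^N .
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (parameters).} Let $g$ be the midpoint of $1/\Lambda$ and $1/\Lambda_\kappa$. Set
\[
\eps_0=\frac{(1/\Lambda_\kappa-g)(1-\theta)}{36\kappa},\qquad\eps_t=\eps_0e^{-2gt},\qquad\lambda=1+\frac{g\eps_0}{32\kappa},\qquad\gamma=1-\frac1\lambda .
\]
Since $g>1/\Lambda$, there is an integer $T\ge1$ with $2\eps_{T-1}\le\gamma e^{-2T/\Lambda}$. Take $U$ from Proposition \ref{prop:U} with $\eta=\eps_0\eps_T$. All these parameters depend only on $\kappa$ and $\Lambda$.

\emph{Step 2 (a moving potential).} For $0\le t\le T$ let $F_t=(1-\eps_t)U+\eps_t\theta J$. By \eqref{eq:U2}, $|\nabla U-\theta\nabla J|^2\le18|\nabla J|^2+N$. Lemma \ref{lem:algebra} and \eqref{eq:U2} give
\begin{align*}
\cG F_t&\le-\Big(\eps_t\frac{1-\theta}{\Lambda_\kappa}-18\kappa\eps_t^2-2\eta\Big)|\nabla J|^2+N\\
&\le-\big(g\eps_t(1-\theta)+\eta\big)|\nabla J|^2+N .
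\end{align*}
By \eqref{eq:U1} and $2J\le|\nabla J|^2+2B$,
\[
\partial_tF_t=2g\eps_t(U-\theta J)\le\big(g\eps_t(1-\theta)+\eta\big)|\nabla J|^2+N .
\]
So $\exp(F_t(Q_t)-Nt)$ is a positive supermartingale. Since $U,J\ge0$, we obtain, with $\eps:=\eps_{T-1}$,
\begin{equation}\label{eq:super}
P_te^{(1-\eps)U}\le e^{F_0+N}\qquad\text{for }T-1\le t\le T .
\end{equation}
Next, $|\nabla F_0|^2\le8|\nabla J|^2+N$, so
\[
\cG(\lambda F_0)=\lambda\cG F_0+\lambda(\lambda-1)\nabla F_0\cdot D\nabla F_0\le-\tfrac14g\eps_0|\nabla J|^2+N .
\]
Lemma \ref{lem:moment} gives $\pi(e^{\lambda F_0})\le e^N$. The entropy inequality $\mu(\phi)\le H(\mu|\pi)+\log\pi(e^\phi)$ then yields
\begin{equation}\label{eq:F0}
\mu(F_0)\le(1-\gamma)H(\mu|\pi)+N\qquad\text{for every probability measure }\mu .
\end{equation}

\emph{Step 3 (an entropy inequality).} Let $M=\lceil p_0/\eps\rceil$. Let $\mathbb P$ be the law of the stationary chain $X_i=Q_{i/M}$, $0\le i\le MT$. Take $f,h$ bounded above and below by positive constants, and put
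\[
\mathbb Q=Z^{-1}h(X_0)f(X_{MT})\,\mathbb P,\qquad Z=\pi(h\,P_Tf).
\]
Under $\mathbb Q$ the chain is still Markov. Let $\mu_i$ be its marginals and $H_i=H(\mu_i|\pi)$. Let $c_i\ge0$ be the $\mu_i$-average of the relative entropy of its step $i\to i+1$ with respect to $P_{1/M}$. Put $E=\sum_ic_i$. The chain rule and data processing give
\[
H(\mathbb Q|\mathbb P)=H_0+E,\qquad H_{i+1}\le H_i+c_i .
\]
The entropy inequality, applied conditionally on $X_i$, gives for $i\le j$
\begin{equation}\label{eq:DV}
\mu_j(\phi)\le\mu_i\big(\log P_{(j-i)/M}e^\phi\big)+\sum_{i\le l<j}c_l .
\end{equation}

Among the last $M$ steps there is one, say $j$, with $c_j\le E/M$. Apply \eqref{eq:DV} to that step with $\phi=p_0^{-1}\log(d\mu_{j+1}/d\pi)$. Since $\|e^\phi\|_{p_0}=1$, \eqref{eq:smooth} gives $H_{j+1}\le\mu_j(U)+p_0c_j+N$. Thus
\[
H_{MT}\le\mu_j(U)+\eps E+\sum_{l>j}c_l+N .
\]
Apply \eqref{eq:DV} from $0$ to $j$ with $\phi=(1-\eps)U$. By \eqref{eq:super} and \eqref{eq:F0},
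\[
(1-\eps)\mu_j(U)\le(1-\gamma)H_0+\sum_{l<j}c_l+N .
\]
Together these give $(1-\eps)H_{MT}\le(1-\gamma)H_0+(1+\eps)E+N$. Dividing by $1+\eps$ and adding $\gamma H_0$, we get
\[
\gamma H_0+(1-2\eps)H_{MT}\le H(\mathbb Q|\mathbb P)+N .
\]

\emph{Step 4 (duality).} By the definition of $\mathbb Q$, Step 3, and the entropy inequality,
\begin{align*}
\log Z&=\mu_0(\log h)+\mu_{MT}(\log f)-H(\mathbb Q|\mathbb P)\\
&\le[\mu_0(\log h)-\gamma H_0]+[\mu_{MT}(\log f)-(1-2\eps)H_{MT}]+N\\
&\le\log\|h\|_{1/\gamma}+\log\|f\|_{[2\eps]}+N .
\end{align*}
By approximation this holds for all $f,h\ge0$. So $\|P_T\|_{[2\eps]\to[\gamma]}\le e^N$, and $2\eps\le\gamma e^{-2T/\Lambda}$ by the choice of $T$.
\end{proof}

\subsection{The mass bound}

\begin{theorem}[mass control with anisotropic noise]\label{thm:main}
Assume (A1) and (A2), and fix $\Lambda>(2\sqrt\kappa-1)^2$. There are $T_0,c>0$, depending only on the model and on $\Lambda$, with the following property. For every $\nu_0$ with $\chi_0^2<\infty$ and every measurable $\A$ with $\pi(\A)>0$,
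\begin{equation}\label{eq:main}
\Big|\frac{\nu_t(\A)}{\pi(\A)}-1\Big|\le e^{-c(t-t_\star)}\qquad\text{for all }t\ge t_\star:=\frac{\log(2+R)+\Lambda\log(2+a)}{2m}+T_0 .
\end{equation}
If (A3) also holds, one can take
\[
c=m-\frac{\ell^2}2,\qquad T_0=\frac{C(\kappa,\Lambda)}m\log\Big(d+\frac Lm\Big).
\]
Both statements hold for a deterministic start $\nu_0=\delta_x$ as well, with $R:=2J(x)/\sigma^2$.
\end{theorem}

\begin{proof}
We bring the region and the start into a bounded subset of $L^2(\pi)$, and only then use $L^2$ decay. By Proposition \ref{prop:gain} and Lemma \ref{lem:iter}(b), a time $C$ suffices to pass between any two fixed exponents in $(1,\infty)$, with norm at most $e^N$.

\emph{Step 1 (the region).} Let $f=\mathbf 1_{\A}/\pi(\A)$. Apply Lemma \ref{lem:iter}(a) to $P_T$ with $A=e^{2T/\Lambda}$, taking the least $j$ with $A^j\ge2+a$. By \eqref{eq:norms}, $\|P_{jT}f\|_{[\gamma]}\le e^{N}$. Passing to the exponent $2$ gives
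\begin{equation}\label{eq:region}
\|P_{t_2}f\|_2\le e^N,\qquad t_2=\tfrac\Lambda2\log(2+a)+C .
\end{equation}

\emph{Step 2 (the start).} Put $\alpha_t=1/(\kappa(1+e^{2t}))$, which solves $\dot\alpha=-2\alpha(1-\kappa\alpha)$. By \eqref{eq:GJ} and (A1), $\cG(\alpha_tJ)\le\dot\alpha_tJ+\alpha_tN$. Apply It\^o's formula to $\exp(\alpha_{t-s}J(Q_s))$, $0\le s\le t$. Since $\int_0^\infty\alpha_t\,dt\le1$, we get $P_te^{\alpha_0J}\le e^{\alpha_tJ+N}$ for all $t$. Also $U/p_0\le\alpha_0J+N$ by \eqref{eq:U1}. So \eqref{eq:smooth} gives
\begin{equation}\label{eq:point}
P_{t+1}v\le e^{\alpha_tJ+N}\|v\|_{p_0}\qquad\text{for }v\ge0 .
\end{equation}
Choose $e^{2t}=3+2R$, so that $\alpha_0/\alpha_t=2+R$. Lemma \ref{lem:moment} then gives $\|P_{t+1}\|_{p_0\to2+R}\le e^N$. By \eqref{eq:norms}, the norm of $u_0$ in the dual of $L^{2+R}$ is at most $e$. Hence
\[
\nu_{t+1}(v)\le e^N\|v\|_{p_0}.
\]
For $\nu_0=\delta_x$ the same bound is immediate from \eqref{eq:point}, since $\alpha_tJ(x)\le1$. Composing with $\|P_C\|_{2\to p_0}\le e^N$ gives
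\begin{equation}\label{eq:start}
\|u_{t_1}\|_2\le e^N,\qquad t_1=\tfrac12\log(2+R)+C .
\end{equation}

\emph{Step 3 (the general case).} For $t=t_1+t_2+\tau$ with $\tau\ge0$,
\begin{equation}\label{eq:pair}
\Big|\frac{\nu_t(\A)}{\pi(\A)}-1\Big|=\big|\pi\big(u_{t_1}\,(P_\tau-\pi)P_{t_2}f\big)\big|\le\|u_{t_1}\|_2\,\|P_{t_2}f\|_2\,\|P_\tau-\pi\|_{2\to2}.
\end{equation}
Convergence in total variation and dominated convergence give $\|P_\tau-\pi\|_{\infty\to2}\to0$. Interpolating with $\|P_\tau-\pi\|_{2\to2}\le1$ gives $\|P_\tau-\pi\|_{4\to2}\to0$. Since $P_C$ is bounded from $L^2$ to $L^4$, it follows that $\|P_\tau-\pi\|_{2\to2}\to0$. This norm is submultiplicative in $\tau$, so it decays exponentially. With \eqref{eq:region} and \eqref{eq:start}, this proves \eqref{eq:main}.

\emph{Step 4 (explicit constants).} Assume (A3) and put $m_0=1-\ell^2/2\ge\frac12$. Take logarithms in \eqref{eq:wang} with $K=-2m_0$, and integrate against an optimal coupling of $\mu$ and $\pi$. Jensen's inequality and \eqref{eq:T2} give
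\[
\mu(\log P_tv)\le\log\|v\|_{p_0}+\frac{H(\mu|\pi)}{q(t)},\qquad q(t):=\frac{p_0(e^{2m_0t}-1)}{4\kappa}.
\]
Optimizing over $\mu$ yields, whenever $q(t)>1$,
\begin{equation}\label{eq:tight}
\|P_t\|_{p_0\to q(t)}\le1 .
\end{equation}
Choose $t\le C$ with $q(t)=2p_0$. Lemma \ref{lem:iter} then applies to $P_t$ and to $P_t^*$ with $M=1$. By \eqref{eq:norms}, the two densities in \eqref{eq:region} and \eqref{eq:start} have $[1/(2N)]$-norm at most $e$. So after increasing $t_1$ and $t_2$ by $C\log n$, both have $L^2$ norm at most $e$.

Finally, apply \eqref{eq:tight} to $1+sv$ with $v$ bounded and centered, and expand to second order in $s$. This gives $\|P_\tau-\pi\|_{2\to2}^2\le(p_0-1)/(q(\tau)-1)$ when $q(\tau)>1$. Hence $\|P_\tau-\pi\|_{2\to2}\le Ce^{-m_0\tau}$ for all $\tau\ge0$. Insert these bounds in \eqref{eq:pair}, and note that $n\le d+L+1$.
\end{proof}

\subsection{Burn-in time and the combined safety bound}

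For $t\ge t_\star$ the theorem gives $\nu_t(\A)\le2\pi(\A)$. Assume (A3) and keep $\kappa$ fixed. If $a$, $R$ and $L/m$ are polynomial in $d$, then $t_\star=O(m^{-1}\log d)$. If instead $d$, $m$ and $L$ are fixed and $a,R=O(\sigma^{-2})$, then $t_\star\le\frac{1+\Lambda}m\log(1/\sigma)+O(1)$. In both regimes the burn-in from \eqref{eq:source} is linear in $a+R$.

\begin{remark}[events of the whole trajectory]
The proof uses only $\pi(f)=1$ and $0\le f\le e^a$. It therefore applies to $f(x)=\mathbb P_x(\mathcal E)/\mathbb P_\pi(\mathcal E)$ for any path event $\mathcal E$ of positive probability, with $a=\log(1/\mathbb P_\pi(\mathcal E))$. For example, after the corresponding burn-in, the probability of entering $\A$ at some time in a window of given length is at most twice its stationary value.
\end{remark}

\section{Geometric isolation: what the local rate saves}

In this section $\Sigma=\sigma I$ and $\nabla^2J\succeq mI$, and no upper bound on the Hessian is needed. The semigroup is self-adjoint. As in \cite[Def.~6.1]{Obe26}, $\lambda_{\A}\ge m$ is the bottom of the support of the spectral measure of $\mathbf 1_{\A}-\pi(\A)$ under $-\cL$.

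\begin{theorem}[local rate with a logarithmic burn-in]\label{thm:local}
Let $0<\pi(\A)<1$ and $\chi_0^2<\infty$. For all $r,s\ge0$ and $t\ge r+s$,
\begin{equation}\label{eq:local}
\Big|\frac{\nu_t(\A)}{\pi(\A)}-1\Big|\le\Big[\big(e^{2R/(1+e^{2mr})}-1\big)\big(e^{2a/(1+e^{2ms})}-1\big)\Big]^{1/2}e^{-\lambda_{\A}(t-r-s)} .
\end{equation}
If $\lambda_{\A}\ge km$ with $k\ge1$, the left side is at most $e^{-km(t-t_k)}$ for all
\[
t\ge t_k:=\frac1{2m}\log\Big[\Big(1+\frac{6R}k\Big)\Big(1+\frac{6a}k\Big)\Big].
\]
\end{theorem}

The choice $r=s=0$ is the estimate of \cite[Thm.~6.2]{Obe26}, which implies \eqref{eq:source}.

\begin{proof}
Take $m=1$ and $f=\mathbf 1_{\A}/\pi(\A)$. The function $P_sf-1$ has spectral measure in $[\lambda_{\A},\infty)$. So the left side of \eqref{eq:local} is at most
\[
\|P_ru_0-1\|_2\,\|P_sf-1\|_2\,e^{-\lambda_{\A}(t-r-s)} .
\]
Classical hypercontractivity \cite[Ch.~5]{BGL14} states that $\|P_sv\|_2\le\|v\|_{1+e^{-2s}}=\|v\|_{[1/(1+e^{2s})]}$. With \eqref{eq:norms} this proves \eqref{eq:local}.

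Put $x=a/k$ and choose $e^{2s}=1+2x$. By convexity of the exponential,
\[
e^{2s}e^{2x/(1+e^{2s})}=(1+2x)e^{x/(1+x)}\le(1+2x)\Big(1+\frac{(e-1)x}{1+x}\Big)\le1+6x .
\]
Choose $r$ in the same way with $x=R/k$. Then $r+s\le t_k$. Raising both inequalities to the power $k/2$ and inserting them in \eqref{eq:local} proves the second claim.
\end{proof}

\begin{proposition}[the saving is only additive]\label{prop:local}
Let $m=1$, $\sigma^2=2$ and $k\ge1$. There is a smooth loss on $\mathbb R$ with $J''\ge1$ for which every region has $\lambda_{\A}\ge k$, and for which the following holds. For all $a,R\ge112k$ there are a start and a region with these parameters such that $\nu_t(\A)>2\pi(\A)$ at some time
\[
t\ge\log\frac{\sqrt{aR}}{56k}\ge t_k-6 .
\]
\end{proposition}

\begin{proof}
Put $c=4\sqrt k$ and $J'(x)=x+c\phi(cx)$, where $\phi$ is smooth, odd, nondecreasing, and equal to $1$ on $[1,\infty)$. For $x\ge0$,
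\[
x^2/2+(cx-1)_+\le J(x)\le x^2/2+cx .
\]
So $Z=\int e^{-J}$ lies in $[1/c,4/c]$. The measure $\pi$ is even and log-concave, so its hazard rate increases and its Cheeger constant is $2/Z$. By Cheeger's inequality the spectral gap is at least $Z^{-2}\ge k$. With $\bar\Phi$ the standard Gaussian tail, the same bounds give
\[
\bar\Phi(x+c)\le\pi([x,\infty))\le e^{12k}\,\bar\Phi(x+c)\qquad(x\ge0).
\]

Choose $x_0,x_1$ with tail masses $e^{-R},e^{-a}$. Let $\nu_0=\pi(\cdot\,|\,[x_0,\infty))$, $\A=[x_1,\infty)$ and $z_i=x_i+c$. Since $\bar\Phi(z)\ge e^{-z^2}$ for $z\ge4$, we have $z_0\ge\sqrt R$ and $z_1\ge\sqrt a$. Define $t$ by $\rho:=e^{-t}=56k/(z_0z_1)$. Then $\rho\le\frac12$, $\rho z_1\le z_0/2$ and $\rho z_0\le z_1/2$.

Because $J'(x)\le x+c$, the process $Q_t+c$ dominates the standard Ornstein--Uhlenbeck process started at $z_0$. Using $(1-\rho^2)^{-1/2}\le1+\rho^2$, and $\bar\Phi(z-y)\ge e^{yz/2}\bar\Phi(z)$ for $0\le y\le z$, we get
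\[
\nu_t(\A)\ge\bar\Phi\Big(\frac{z_1-\rho z_0}{\sqrt{1-\rho^2}}\Big)\ge\bar\Phi\Big(z_1-\frac{\rho z_0}2\Big)\ge e^{14k}\bar\Phi(z_1)\ge e^{2k}\pi(\A).
\]
Finally $t_k\le\log(7\sqrt{aR}/k)$ and $\log(7\cdot56)<6$.
\end{proof}

\section{Sharpness and worked example: a spiral of strong noise}

Proposition \ref{prop:local} with $k=1$ shows that Theorem \ref{thm:main} is sharp for $\kappa=1$. We now treat $\kappa>1$. Write $x^\perp=(-x_2,x_1)$.

\begin{theorem}[optimality of the constant]\label{thm:sharp}
Let $\kappa>1$ and $\ell>0$. Consider planar diffusions $dQ_t=b(Q_t)\,dt+\Sigma(Q_t)\,dW_t$ in either of the following cases:
\begin{itemize}
\item[(i)] $0<\Lambda<(2\sqrt\kappa-1)^2$, and $b=-\nabla J$ with $J(x)=|x|^2/2$;
\item[(ii)] $0<\Lambda<(\sqrt\kappa+\sqrt{\kappa-1})^2$, and $b(x)=-x+\Omega x^\perp$ with $\Omega$ large enough.
\end{itemize}
There are a smooth $\Sigma$ satisfying (A2), for some $\sigma>0$, and a constant $C$ with the following property. For all $a\ge C$ and $R\ge C\log a$ there are $\nu_0$ with $\log(1+\chi_0^2)\le R$ and $\A$ with $\pi(\A)=e^{-a}$ such that
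\[
\nu_t(\A)>2\pi(\A)\qquad\text{at some time }t\ge\tfrac12(\log R+\Lambda\log a).
\]
\end{theorem}

Adding independent coordinates at equilibrium gives the same example in every dimension $d\ge2$. In this section $C$ may depend on the example, and $\cL$ and $\cG$ refer to the drift $b$.

\subsection{The construction}

Use polar coordinates $(r,\vartheta)$, and write vectors in the orthonormal polar frame. Then $b=-r\beta$ with $\beta=(1,-\Omega)$, where $\Omega=0$ in case (i). Put $q_0=(1,0)$.

\emph{Step 1 (the noise in the channel).} We choose $g\in(0,1)$ with $1/g>\Lambda$, a vector $q_1$ with second component $y_1>0$, and a matrix $S\succeq0$ with $\kappa':=1+\|S\|<\kappa$. We require that, for $D_1=I+S$ and some $\omega$,
\begin{equation}\label{eq:data}
q_1\cdot D_1q_1=\beta\cdot q_1=g,\qquad v_1:=2D_1q_1-\beta=g(1,\omega),
\end{equation}
and that $q\cdot Sq>0$ on the segment $[q_0,q_1]$.

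In case (i), take $\kappa'$ slightly below $\kappa$, and set
\[
g=(2\sqrt{\kappa'}-1)^{-2},\qquad y_1^2=\frac{g(1-g)}{2\sqrt{\kappa'}},\qquad q_1=(g,y_1),
\]
\[
z=\Big(\frac{1-g}2,\ (\sqrt{\kappa'}-1)y_1\Big),\qquad S=\frac{zz^\top}{z\cdot q_1}.
\]
Then $D_1q_1=(\frac{1+g}2,\sqrt{\kappa'}\,y_1)$, which gives \eqref{eq:data}. We have $z\cdot q_0>0$ and $z\cdot q_1=(2\sqrt{\kappa'}-1)y_1^2>0$. Also $|z|^2=(\kappa'-1)\,z\cdot q_1$, so $\|S\|=\kappa'-1$.

In case (ii), take $1/g$ strictly between $\max(1,\Lambda)$ and $(\sqrt\kappa+\sqrt{\kappa-1})^2$, so that $(1+g)^2/(4g)<\kappa$. Set
\[
\delta=\sqrt{1+\Omega^2-g^2}-\Omega,\qquad\kappa'=\frac{(1+g)^2+\delta^2}{4g},\qquad q_1=\frac{(1+g,\delta)}{2\kappa'},\qquad D_1=\kappa'I .
\]
For large $\Omega$ we have $1<\kappa'<\kappa$. Here $\kappa'|q_1|^2=g$ and $v_1=(g,\delta+\Omega)$. The identity $|v_1|=|\beta|$ gives $\beta\cdot q_1=\kappa'|q_1|^2$, so \eqref{eq:data} holds.

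\emph{Step 2 (interpolation to weak noise).} By \eqref{eq:data}, $v_1\cdot q_1=g=v_1\cdot q_0$. So $q_1=q(y_1)$, where $q(y):=q_0+y(-\omega,1)$ parametrizes a line orthogonal to $v_1$. Near the segment $[q_0,q_1]$ define
\[
s(q)=\frac{\beta\cdot q-|q|^2}{q\cdot Sq},\qquad D(q)=I+s(q)S,\qquad v(q)=2D(q)q-\beta .
\]
Then $q\cdot D(q)q=\beta\cdot q$, $s(q_0)=0$ and $s(q_1)=1$. The numerator of $s$ is concave, so $s\ge0$ on the segment. The convex function $q\cdot D_1q-\beta\cdot q=(1-s(q))\,q\cdot Sq$ vanishes at $q_1$ and has gradient $v_1$ there. It is therefore nonnegative on the line, so $s\le1$ on the line.

Fix $q\ne q_1$ on the line and near the segment. The strictly convex function $x\mapsto x\cdot D(q)x-\beta\cdot x$ vanishes at $q$ and is nonpositive at $q_1$. Hence $v(q)\cdot(q_1-q)<0$. This has two consequences:
\begin{itemize}
\item[(a)] $v(q(y))\cdot(-\omega,1)$ has the sign of $y-y_1$;
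\item[(b)] on the segment, the radial component of $v$ satisfies $v(q)\cdot q_0\ge v(q)\cdot q=q\cdot D(q)q>0$.
\end{itemize}

\emph{Step 3 (the spiral).} Let $y(\cdot)$ be smooth, of period $2\pi$ and mean zero, with range $[-\eta,y_1+\eta]$. For an integer $M$ put
\[
h(\phi)=1+2\int_0^\phi y(Mu)\,du=1+O(1/M),\qquad\phi=\vartheta-\omega\log r,\qquad V=\tfrac12r^2h(\phi).
\]
Then $\nabla V=r\hat q(\phi)$, where $\hat q(\phi)=q(y(M\phi))+(h(\phi)-1)q_0$. We take $\eta$ small and then $M$ large, so that $\hat q$ stays as close to the segment as we wish.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. In the polar frame set
\[
D=I+\chi(r/r_0)\,s(\hat q(\phi))\,S,\qquad\Sigma=\sqrt{2D}.
\]
The eigenvalues of $D$ lie in a small neighborhood of $[1,\kappa']$. Its derivatives are $O(1/r)$ and vanish for $r<r_0$. So (A2) holds for $r_0$ large. Modify $V$ near the origin to make it smooth, and put $\tilde b=b+2D\nabla V$. For $r\ge2r_0$ we have $\nabla V\cdot D\nabla V+b\cdot\nabla V=0$ and $\tilde b=r\,v(\hat q(\phi))$. We record three properties.
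\begin{itemize}
\item $\cG V$ is bounded, $\tilde b$ is Lipschitz, and $r^2/4-C\le V\le r^2+C$. The first two facts use that $\nabla^2V$ is bounded.
\item By (b), the radial component of $\tilde b$ is at least $r/C$ for $r\ge2r_0$.
\item Along $\tilde b$ we have $\dot\phi=v(\hat q(\phi))\cdot(-\omega,1)$. By (a) and the intermediate value theorem, this vanishes at some $\phi_*$ with $|y(M\phi_*)-y_1|\le\eta$. So the spiral $\{\phi=\phi_*,\ r\ge2r_0\}$ is an orbit of $\tilde b$. On it $\dot r=g'r$, with $g'$ as close to $g$ as we wish. We arrange $1/g'>\Lambda$.
\end{itemize}

\subsection{Swelling along the spiral}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1 (a test function).} Let $\psi=(1+r^2)^{-j}$. Then
\[
\cG(V+\log\psi)=\cG V+\tilde b\cdot\nabla\log\psi+O(j^2r^{-2}).
\]
For a large fixed $j$ this is at most $-1$ outside a compact set. As in Lemma \ref{lem:moment}, $\pi(e^V\psi)\le C$. Put $F=\min(e^V\psi,e^a)$, so that $\pi(F)\le C$.

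\emph{Step 2 (a reference path).} Put $r_1^2=R/C_1$, $r_*^2=C_2\log a$ and $r_2^2=a/2$, where $C_1,C_2$ are large constants fixed below. The hypotheses on $a$ and $R$ ensure $2r_0\le r_*\le\min(r_1,r_2)$. Let $x_t$ follow $b$ from radius $r_1$ down to the point of the spiral at radius $r_*$. Let it then follow $\tilde b$ along the spiral out to radius $r_2$. The two legs end at the times
\[
t_1=\log(r_1/r_*),\qquad t_2=t_1+\frac1{g'}\log(r_2/r_*).
\]
Let $X$ start at $x_0$ and have noise coefficient $\Sigma$. Give it drift $b$ up to time $t_1$, and drift $\tilde b(X_t)+w_t$ afterwards, where $w_t=-(1+\operatorname{Lip}\tilde b)(X_t-x_t)$. On both legs
\[
\tfrac d{dt}\E|X_t-x_t|^2\le-2\,\E|X_t-x_t|^2+C,
\]
so $\E|X_t-x_t|^2\le C$ throughout.

\emph{Step 3 (the cost of following it).} By Girsanov's theorem, the relative entropy $\mathcal K$ of the law of $X$ with respect to that of $Q$ started at $x_0$ satisfies
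\[
\mathcal K\le\E\int_{t_1}^{t_2}\Big(\nabla V\cdot D\nabla V+w_t\cdot\nabla V+\tfrac14w_t\cdot D^{-1}w_t\Big)\,dt .
\]
On the second leg, It\^o's formula gives
\[
\tfrac d{dt}\E V(X_t)=\E[\cG V+\nabla V\cdot D\nabla V+w_t\cdot\nabla V].
\]
Since $t_2-t_1\le C\log a$, we obtain $\mathcal K\le\E V(X_{t_2})-\E V(X_{t_1})+C\log a$.

We have $\log F\ge V+\log\psi-(V-a)_+$ and $V(X_{t_2})\le a+2|X_{t_2}-x_{t_2}|^2+C$. Hence $\E\log F(X_{t_2})\ge\E V(X_{t_2})-C\log a$. Let $\nu=\delta_{x_0}P_{t_2}$. The entropy inequality gives
\[
\log\nu(F)\ge\E\log F(X_{t_2})-\mathcal K\ge\E V(X_{t_1})-C\log a\ge r_*^2/8-C\log a .
\]
Here $C$ does not depend on $C_1$ or $C_2$. Choose $C_2$ so that $\nu(F)>2\pi(F)+2$.

\emph{Step 4 (the start).} We may assume $\ell\le1$. Then \eqref{eq:wang} and \eqref{eq:T2} apply to the drift $b$ with $K=-1$, after rescaling space. So \eqref{eq:tight} holds, and Lemma \ref{lem:iter}(b) gives $\|P_C\|_{2\to p_0}\le1$. Integrating \eqref{eq:wang} in $y$ over a fixed ball of positive mass gives
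\[
P_1v(x_0)\le e^{C(1+r_1^2)}\|v\|_{p_0}.
\]
Hence, for a constant $t_0$, the law $\nu_0:=\delta_{x_0}P_{t_0}$ has $\log(1+\chi_0^2)\le C(1+r_1^2)$. This is at most $R$ if $C_1$ is large. With this start, $\nu=\nu_t$ at the time
\[
t=t_2-t_0\ge\tfrac12\log R+\tfrac1{2g'}\log a-C\log\log a\ge\tfrac12(\log R+\Lambda\log a).
\]

\emph{Step 5 (the region).} Suppose that $\nu(A)\le2e^{-a}$ whenever $\pi(A)=e^{-a}$. The measure $\pi$ has no atoms, and $\nu\ll\pi$. A set of smaller mass can be enlarged to mass $e^{-a}$. A set of larger mass has a subset of mass $e^{-a}$ on which the average of $d\nu/d\pi$ is no smaller. Thus $\nu(A)\le2\pi(A)+2e^{-a}$ for every $A$. Integrating over the level sets of $F\le e^a$ gives $\nu(F)\le2\pi(F)+2$, which contradicts Step 3. So the required region exists.
\end{proof}

\section{Summary}

For gradient training with uniformly elliptic, state-dependent noise, the worst-case burn-in of a rare region has leading terms
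\[
\frac1{2m}\log\log(1+\chi_0^2)+\frac{(2\sqrt\kappa-1)^2}{2m}\log\log\frac1{\pi(\A)} .
\]
Theorem \ref{thm:main} gives the upper bound without convexity or reversibility, and Theorem \ref{thm:sharp} gives the lower bound with a quadratic loss. The noise does not affect the coefficient of the first term, which is the time to descend from the start. It can multiply the second, which is the time to climb to the region, by up to $(2\sqrt\kappa-1)^2$. With constant isotropic noise, a local rate $\lambda_{\A}$ reduces the worst-case total by $\frac1m\log(\lambda_{\A}/m)+O(1/m)$ (Theorem \ref{thm:local} and Proposition \ref{prop:local}).

\end{document}
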